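# BEYOND INDEPENDENT NOISE: HOW MUCH CURVATURE DOES MANIFOLD LANGEVIN SAMPLING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Landing discretizations of manifold Langevin dynamics are ranked by the curvature they use. At step size $h$, the stationary distance to the manifold has order $1$ without a curvature correction, $\sqrt h$ with mean curvature, and $h$ with the pathwise second fundamental form. We ask how much of this ranking survives when the update rule is kept and only the law of the noise is changed. Noise that sweeps through an orthonormal frame makes mean-curvature landing first-order accurate, also under inexact geometry. On generic $r$-dimensional manifolds of high codimension, no noise brings its deviation below $h\sqrt{r(r^2-1)/12}$, in units set by temperature and curvature, and this constant is sharp. With no curvature correction at all, a universal sign noise achieves deviation and bias $h\,\mathrm{polylog}(1/h)$ on analytic problems. One logarithm is unavoidable for universal noise of bounded kurtosis.

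## 1 INTRODUCTION

Sampling with a geometric prior means drawing from

$$\mu(dx)\propto e^{-\beta U(x)}\,\mathrm{vol}_{\mathcal M}(dx),\tag{1}$$

where $U$ is a task potential and $\mathcal M\subset\mathbb R^d$ is an $r$-dimensional data manifold. A diffusion model supplies approximations of the nearest projection $\pi$ and the tangent projector $P$ (Kharitenko et al., 2025). Curvature requires one more derivative and is harder to estimate.

**Three landing schemes.** Put $p_k=\pi(X_k)$, $v_k=P(p_k)\xi_k$ and $\sigma=\sqrt{2/\beta}$. Anonymous (2027) compares the updates

$$X_{k+1}=X_k\underbrace{-hP(p_k)\nabla U(p_k)+\sigma\sqrt h\,v_k}_{\text{tangent step}}+\underbrace{\beta^{-1}h\,c_k}_{\text{correction}}+\underbrace{\ell h(p_k-X_k)}_{\text{landing}}.\tag{2}$$

The $L$-scheme takes $c_k=0$. The $HL$-scheme takes the mean curvature, $c_k=H(p_k)$. The $\mathrm{II}L$-scheme takes the pathwise correction $c_k=-\mathrm{II}_{p_k}(v_k,v_k)$. For independent Gaussian $\xi_k$, that work bounds the stationary deviation from $\mathcal M$ by $O(\sqrt h)$ for $HL$ and by $O(h)$ for $\mathrm{II}L$. It also shows that both orders occur.

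**Noise as a design variable.** The target (1) does not prescribe the law of $(\xi_k)$. Curvature errors made at different steps can be arranged to cancel, even by a sampler that never observes them. How accurate can each update become when its noise is chosen well?

**Contributions.**

- **Mean curvature suffices for first order.** With sweep noise, $HL$ has deviation and weak bias $O(h)$ plus the oracle errors. This is the order previously obtained by the pathwise correction, in the same metric (Theorem 3).
- **The remaining gap has a sharp constant.** We prove a floor on the deviation of $HL$ that holds even for noise adapted to the curvature, and show that sweeps attain it (Theorem 4).
- **Without curvature, only logarithms are lost.** A noise independent of $\mathcal M$ and $U$ makes the error of $L$ nearly linear in the step size and oracle errors (Theorem 5). A logarithmic loss is necessary (Theorem 6).

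For deviation under exact geometry, the results are as follows.

| Scheme | Independent Gaussian noise | Designed noise | Limit of noise design |
|---|---|---|---|
| $L$ | order $1$ | $h\,\mathrm{polylog}(1/h)$ | $\Omega(h\log(1/h))$ |
| $HL$ | order $\sqrt h$ | $O(h)$ | $\kappa\beta^{-1}h\sqrt{r(r^2-1)/12}$ |
| $\mathrm{II}L$ | order $h$ | | |

Here $\kappa$ is a curvature constant defined in Section 2.1.

### 1.1 Related Work

**Manifold Langevin discretizations.** Samplers with normal relaxation were developed by Zhang et al. (2022) and Jeon et al. (2025). The underdamped extension of Jeon et al. (2026) is also derived with curvature corrections. Schemes of first or higher order that remain on the manifold use exact retractions, projections or flows (Laurent & Vilmart, 2022; Bharath et al., 2025; Busnot Laurent & Macé, 2026). These works gain accuracy through the update, whereas we keep (2) fixed. We take the oracle model and the localization from Anonymous (2027), and the Poisson-equation method from Mattingly et al. (2010).

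**Dependent noise.** Leimkuhler & Matthews (2013) correlate consecutive Gaussians to reduce stationary bias in Euclidean space. Random reshuffling cancels stochastic-gradient errors over an epoch (Shaw & Whalley, 2025), and sigma-delta quantization makes errors telescope (Daubechies & DeVore, 2003). Our sweeps apply this cancellation principle to the quadratic variation of the noise.

**Random ordinary differential equations.** Slowly varying noise produces the Stratonovich correction automatically (Wong & Zakai, 1965). Cubature on Wiener space matches iterated integrals to obtain high order at the endpoints of time blocks (Lyons & Victoir, 2004). We use the same algebra, but a stationary law also counts every iterate inside a block, so we must solve a different identity. Cancelling an error series by random corrections is familiar from Hamiltonian simulation (Zeng et al., 2022).

## 2 PRELIMINARIES AND NOTATION

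Let $\mathcal M$ be compact, connected, smooth and without boundary, and let $U$ be smooth. Write $n(x)=x-\pi(x)$, $\mathsf d(x)=|n(x)|$ and $\mathcal K_s=\{\mathsf d\le s\}$. Fix $\varrho>0$ such that $\pi$ is smooth near $\mathcal K_{4\varrho}$. Euclidean and operator norms are $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and $f_1,\dots,f_d$ is the standard basis. Throughout, $a=1-\ell h$.

For $p=\pi(x)$, a tangent vector $v$ and a normal vector $\nu$ at $p$,

$$Dn(x)\nu=\nu,\qquad Dn(p)v=0,\qquad D^2n(p)[v,v]=\mathrm{II}_p(v,v).\tag{3}$$

The last identity fixes the sign convention. For symmetric $D$, set $Q_p[D]=\sum_{i,j}D_{ij}\mathrm{II}_p(Pf_i,Pf_j)$. Then $H(p)=-Q_p[I]$.

**Assumption 1 (Inexact geometry).** The maps $\hat\pi,\hat P,\hat H$ are continuous on $\mathcal K_{4\varrho}$. They differ there from $\pi$, $P\circ\pi$ and $H\circ\pi$ by at most $\varepsilon_\pi$, $\varepsilon_P$ and $\varepsilon_H$.

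The inexact schemes use these maps in (2). For $HL$ we include a cutoff $\vartheta_k=\vartheta(|X_k-\hat p_k|)$, where $\vartheta$ is continuous, takes values in $[0,1]$, equals $1$ on $[0,\varrho]$ and vanishes on $[2\varrho,\infty)$:

$$X_{k+1}=X_k+\ell h(\hat p_k-X_k)+h\vartheta_k^2\big(\beta^{-1}\hat H_k-\hat P_k\nabla U(\hat p_k)\big)+\sigma\sqrt h\,\vartheta_k\hat P_k\xi_k.\tag{4}$$

The $L$-scheme needs no cutoff.

We write $\rho$ for the stationary law of $X_k$. Let $\mathcal F$ be the unit ball of $C^{2,\alpha}(\mathcal K_{4\varrho})$, with $0<\alpha<1$, and set $\mathrm{dist}_{\mathcal F}(\rho,\mu)=\sup_{g\in\mathcal F}|\rho(g)-\mu(g)|$. The target generator is $\mathcal L=-\nabla_{\mathcal M}U\cdot\nabla_{\mathcal M}+\beta^{-1}\Delta_{\mathcal M}$.

### 2.1 Mean curvature and the need for memory

To leading order, one $HL$ step adds $\beta^{-1}hQ_p[\xi\xi^\top-I]$ to the normal residual.

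**Example 1 (Signs on a curve).** If $r=1$ and $v_k$ is a unit tangent with a random sign, this term vanishes. The $HL$- and $\mathrm{II}L$-schemes then coincide.

In higher dimensions, a single step usually cannot cancel its own error. Following Gromov (1986), call $\mathcal M$ *free* if every $Q_p$ is injective on the symmetric operators of $T_p\mathcal M$. Generic embeddings are free when $d\ge r(r+5)/2$. For free $\mathcal M$ with $r\ge2$, let $\kappa>0$ be the largest constant such that

$$|Q_p[D]|\ge\kappa\|D^\circ\|$$

for all $p$ and all symmetric $D$ on $T_p\mathcal M$. Here $D^\circ$ is the traceless part.

**Example 2 (Veronese manifold).** Let $\mathcal M=\{xx^\top:x\in S^r\}$. The map $u\mapsto(xu^\top+ux^\top)/\sqrt2$ identifies $x^\perp$ isometrically with the tangent space. Differentiating twice along a great circle gives $Q[D]=(\operatorname{tr}D)xx^\top-D$. Hence $|Q[D]|^2=\|D\|^2+(\operatorname{tr}D)^2$ and $\kappa=1$.

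**Proposition 2 (Independent noise).** Let $\mathcal M$ be free with $r\ge2$, and let the geometry be exact. Fix $\ell>0$ and a bounded symmetric law with covariance $I$. If the $\xi_k$ are independent with this law, every stationary law of $HL$ on $\mathcal K_{3\varrho}$ satisfies $\rho(\mathsf d^2)\ge ch$ for small $h$, with $c>0$ independent of $h$.

### 2.2 No curvature and the need for small amplitude

**Example 3 (The $L$-scheme on the circle).** Take $\mathcal M=S^1$, $U=0$ and $\beta=\ell=1$. Outside the unit disc, $(1+\mathsf d_{k+1})^2=(1+a\mathsf d_k)^2+2h|v_k|^2$. At stationarity,

$$\mathbb E\big[\mathsf d+(1-h/2)\mathsf d^2\big]=\mathbb E|v|^2.$$

Small deviation therefore forces small tangent noise. To diffuse at the right speed, such noise must persist over many steps, which in turn biases the law along $\mathcal M$.

## 3 LANDING WITH DESIGNED NOISE

### 3.1 Sweep noise for mean-curvature landing

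Let $E_k$ be a $d\times q$ matrix with orthonormal columns, indexed by $0,\dots,q-1$. With independent uniform signs $s_k$, set

$$\xi_k=s_kz_k,\qquad z_k=\sqrt q\,\big(\text{column }(k\bmod q)\text{ of }E_k\big).\tag{5}$$

A *coordinate sweep* takes $q=d$ and $E_k=I$. It needs no additional oracle calls.

A *tangent sweep* takes $q=r$ and starts from an approximately tangent frame. When $r$ divides $k$, it sets $E_k=Y(Y^\top Y)^{-1/2}$ with $Y=\hat P_kE_{k-1}$. Otherwise $E_k=E_{k-1}$. This costs one additional projector-vector product per step on average.

Stationary laws refer to the chain $(X_k,E_{k-1},k\bmod q)$ on the compact state space given in Appendix A.

**Theorem 3 (First-order accuracy of $HL$).** Let $\eta=\varepsilon_P+\varepsilon_H+(1+\ell)\varepsilon_\pi$. There are $\ell_0,h_0,\eta_0,C>0$ such that the following holds for $h\le h_0$, $\eta\le\eta_0$ and $\ell_0\le\ell\le h^{-1/2}$. With either sweep, (4) has a stationary law, and every stationary law satisfies

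$$\rho(\mathsf d^2)^{1/2}+\mathrm{dist}_{\mathcal F}(\rho,\mu)\le C(h+\eta).$$

Stronger landing does not make this deviation arbitrarily small, and neither does any other noise.

**Theorem 4 (Sharp floor for $HL$).** Let $\mathcal M$ be free with $r\ge2$, and let the geometry be exact. Consider stationary processes $(X_k,\xi_k)$ solving (4) in $\mathcal K_{3\varrho}$, with $h\to0$, $\ell h\to0$ and $\mathbb E|\xi_0|^2$ bounded. The noise may depend arbitrarily on the trajectory and the geometry. Then

$$\liminf\ \frac{\beta}{h}\,\rho(\mathsf d^2)^{1/2}\ \ge\ \kappa\sqrt{\frac{r(r^2-1)}{12}}.\tag{6}$$

On the Veronese manifold, tangent sweeps with $\ell\to\infty$ and $\ell\le h^{-1/2}$ attain equality, for every $r\ge2$ and every $U$.

The $\mathrm{II}L$-scheme has no such floor. With sweep noise, its deviation is at most $Ch/\sqrt\ell$ (Appendix A). Thus (6) is the part of the advantage of pathwise curvature that noise design cannot reproduce.

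### 3.2 Corrected sign noise for landing without curvature

Fix an integer $m$, and put $N=m^{20}$ and $\zeta=1-1/N$. A *block* is generated in three steps.

1. Draw $t\in\{0,1,\dots\}$ with $\mathbb P(t\ge j)=\zeta^j$, and set $T=t+1$.
2. Draw independent uniform $\omega_1,\dots,\omega_t\in\{\pm1\}^d$.
3. Draw $\omega_T=\omega$ with probability $2^{-d}(1+\langle\psi,\omega\rangle)$. Here $\psi=\psi(\omega_1,\dots,\omega_t)\in\mathbb R^d$ is the polynomial constructed in Appendix C. If $|\psi|_1>1$, draw $\omega_T$ uniformly instead.

Concatenate independent blocks. Hold each sign vector $\omega$ for $J$ steps, using $\xi_k=\omega/\sqrt J$. The holding time is $\tau=Jh$.

The stationary law counts all iterates. If $\nu$ is invariant on $\mathcal K_\varrho$ for the chain observed at block ends, then

$$\rho(g)=\frac1{JN}\,\mathbb E_\nu\sum_{k<JT}g(X_k).\tag{7}$$

**Theorem 5 (Near first-order accuracy of $L$).** Fix $\ell>0$. Let $\delta\ge h+\varepsilon_\pi+\varepsilon_P$ be sufficiently small, and put $m=\lceil\log(1/\delta)\rceil$. Assume one of the following:

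- (a) $\mathcal M$, $U$ and $g$ are real-analytic, and $J=\lfloor m^{-44}/h\rfloor$;
- (b) $\mathcal M$, $U$ and $g$ are smooth, and $J=\lfloor\delta^\gamma/h\rfloor$ for a fixed $\gamma\in(0,1/2)$.

Then the $L$-scheme has a stationary law, and every stationary law satisfies

$$\mathsf d\le C\delta/\tau\quad\rho\text{-a.s.},\qquad|\rho(g)-\mu(g)|\le C_g\,\delta\,\tau^{-3/2}.$$

The bias is thus $O(\delta\log^{66}(1/\delta))$ in case (a) and $O(\delta^{1-3\gamma/2})$ in case (b).

No curvature tolerance appears. For a denoiser whose Jacobian has error $\eta_J$, the finite-difference estimator of Anonymous (2027, Theorem 39) contributes $\eta_J^{2/3}$ to the bound for $\mathrm{II}L$. The bound above is nearly linear in $\eta_J$, for smoother test functions.

### 3.3 A logarithm is necessary

Take $d=2$, $\beta=\ell=1$ and exact geometry. We use two families of test problems:

- the line $\mathbb Rf_1$, with $U=\lambda x_1^2/2$ for $\lambda\in[1,2]$, and $g=x_1^2$;
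- the circle $S^1$, with $U=-\Lambda x_i$ for $i\in\{1,2\}$, and $g=|x-f_i|^2$.

**Theorem 6 (Lower bound for $L$).** For each $K\ge1$ there are $\Lambda,c,h_0>0$ with the following property. Let $h\le h_0$, and let $(\xi_k)$ be stationary with $\mathbb E|\xi_0|^4\le K(\mathbb E|\xi_0|^2)^2<\infty$. Suppose that, on every test problem, the $L$-scheme driven by this noise has a jointly stationary solution with $|\rho(g)-\mu(g)|\le\sqrt h$. Then, on one of the circle problems,

$$\rho(\mathsf d)\ge c\,h\log(1/h).$$

The noise of Theorem 5(a), with $\delta=h$, meets these hypotheses with $K=1$, including on the noncompact line (Appendix D). Hence the best deviation in this class lies between $ch\log(1/h)$ and $Ch\log^{44}(1/h)$.

## 4 CONCLUSION

The polynomial gaps between the three landing schemes disappear once the noise may have memory. Mean curvature leaves a floor with an explicit dimensional constant, and omitting curvature costs a polylogarithmic factor. Sweeps are simple to implement, although $HL$ still has to evaluate $H$. The corrected sign noise shows what is possible in principle: its exponents are not optimized, and we do not claim that it is practical. We have not determined the exact power of the logarithm, or whether Theorem 5 extends to $\mathrm{dist}_{\mathcal F}$.

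## A STATIONARY ERROR UNDER SWEEP NOISE

Constants in this appendix do not depend on $h$, $\ell$ or the oracle errors. We write $P_k=P(p_k)$, $Q_k=Q_{p_k}$, $n_k=n(X_k)$ and $\theta_k=h+\eta+|n_k|$.

### A.1 State space and covariance balance

Since $\ell h\le\sqrt h$ and the noise is bounded, every step from $\mathcal K_{3\varrho}$ has length $O(\sqrt h)$. Take $\varepsilon_\pi\le\varrho/2$. If $\vartheta_k>0$, then $|n_k|\le5\varrho/2$. If $\vartheta_k=0$, then $|n_{k+1}|\le a|n_k|+\ell h\varepsilon_\pi$. Thus $\mathcal K_{3\varrho}$ is forward invariant for small $h$, and $|P_{k+1}-P_k|\le C_1\sqrt h$.

For tangent sweeps, restrict the state further by

$$|(I-P_k)E_{k-1}|\le2\varepsilon_P+C_1j\sqrt h,\qquad j\in\{1,\dots,r\},\quad j\equiv k\pmod r.\tag{8}$$

At a refresh, (8) gives $Y^\top Y=I+O(h+\varepsilon_P)$. Hence $E_k=P_kE_{k-1}+O(h+\varepsilon_P)$ and $|(I-P_k)E_k|\le2\varepsilon_P$, so (8) is preserved. For either sweep, at all times,

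$$P_k(E_k-E_{k-1})=O(h+\varepsilon_P),\qquad P_kE_kE_k^\top P_k=P_k+O(h+\varepsilon_P).\tag{9}$$

For a tangent frame, the second estimate follows from $|PEE^\top P-P|=|(I-P)E|^2$. The chain is Feller on a compact space, so it has an invariant law.

**Lemma 7 (Balance).** For each $b\in[0,1]$ there are symmetric matrices $D_k^b$ with $|D^b_k|\le q$ such that

$$P_k\big(bD^b_k+z_kz_k^\top-I-D^b_{k+1}\big)P_k=O(h+\varepsilon_P).$$

The matrix $D_k^b$ is a fixed function of the state at time $k$, and $D_{k+1}^b$ is also determined by that state.

*Proof.* For $0\le i<q$ and $b<1$, define

$$\lambda_i=\frac{qb^i}{1-b^q}-\frac1{1-b}=\frac{\sum_{j<q}(b^i-b^j)}{1-b^q}.$$

At $b=1$ use the limit $\lambda_i=(q-1)/2-i$. These numbers sum to zero and satisfy

$$|\lambda_i|\le q,\qquad\lambda_{i+1}=b\lambda_i-1,\qquad\lambda_0=b\lambda_{q-1}+q-1.$$

Let $\Lambda_k$ be diagonal with $j$th entry $\lambda_{(k-1-j)\bmod q}$. The recursions give $E_k(\Lambda_{k+1}-b\Lambda_k)E_k^\top=z_kz_k^\top-E_kE_k^\top$. Set $D_k^b=E_{k-1}\Lambda_kE_{k-1}^\top$ and apply (9). □

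### A.2 One-step expansion

In the next lemma, every $O(\cdot)$ term is determined before $s_k$ is drawn.

**Lemma 8.** Let $\xi_k=s_kz_k$ with $z_k$ bounded, and put $B_k=-P_k\nabla U(p_k)+\beta^{-1}H(p_k)-\ell n_k$. For $F\in C^4$ and $G\in C^2$,

$$\begin{aligned}F(X_{k+1})={}&F(X_k)+hDF(X_k)B_k+\beta^{-1}hD^2F(p_k)[P_kz_k,P_kz_k]+O(h\theta_k)\\&+s_k\big(\sigma\sqrt h\,DF(p_k)P_kz_k+O(\sqrt h\,\theta_k)\big),\end{aligned}\tag{10}$$

$$G(X_{k+1})=G(X_k)+O(\theta_k)+s_kO(\sqrt h).\tag{11}$$

The constants are proportional to $\|F\|_{C^4}$ and $\|G\|_{C^2}$ respectively.

*Proof.* If $\vartheta_k<1$, then $|n_k|>\varrho/2$. Hence $1-\vartheta_k\le2|n_k|/\varrho$, and $X_{k+1}=\bar x+s_kw$ with

$$\bar x=X_k+hB_k+O(h\theta_k),\qquad w=\sigma\sqrt h\,(P_kz_k+O(\theta_k)).$$

Because $\ell^2h\le1$, we have $|\bar x-X_k|\le C\theta_k$ and $|\bar x-X_k|^2\le Ch\theta_k$.

The part of $F(\bar x+sw)$ that is even in $s$ equals $F(\bar x)+\frac12D^2F(\bar x)[w,w]+O(h^2)$. The odd part equals $s(DF(\bar x)w+O(h^{3/2}))$. Expand $F(\bar x)$ at $X_k$, and move the other derivatives to $p_k$, to get (10). For $G$, the even part is $G(\bar x)+O(h)$ and the odd part is $sO(\sqrt h)$. □

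Taking $F=n$ and using (3) gives

$$n_{k+1}=an_k+\beta^{-1}hQ_k[z_kz_k^\top-I]+O(h\theta_k)+s_kO(\sqrt h\,\theta_k).\tag{12}$$

### A.3 Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* **Normal error.** Set $y_k=n_k-\beta^{-1}hQ_k[D_k^a]$. Apply (11) to $x\mapsto Q_{\pi(x)}[D^a_{k+1}]$, use Lemma 7, and subtract from (12). The curvature term cancels:

$$y_{k+1}=ay_k+O(h\theta_k)+s_kO(\sqrt h\,\theta_k).$$

Since $\theta_k\le C(|y_k|+h+\eta)$, averaging the square over $s_k$ yields

$$\mathbb E|y_{k+1}|^2\le(1-\ell h+Ch)\,\mathbb E|y_k|^2+Ch(h+\eta)^2.$$

For $\ell\ge\ell_0:=2C$, stationarity gives

$$\big(\mathbb E\,|n_k-\beta^{-1}hQ_k[D_k^a]|^2\big)^{1/2}\le C(h+\eta)/\sqrt\ell.\tag{13}$$

This proves the deviation bound and shows that $\mathbb E\theta_k\le C(h+\eta)$.

**Weak bias.** For $g\in\mathcal F$, solve $\mathcal Lu=g-\mu(g)$ on $\mathcal M$ with $\mu(u)=0$. Schauder estimates bound $F=u\circ\pi$ in $C^4$, uniformly in $g$. Put

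$$G(x)[D]=\operatorname{tr}\big(D^2F(p)P(p)DP(p)\big),\qquad p=\pi(x).$$

The derivative $DF(x)$ annihilates normal vectors at $p$, and $G(x)[I]=\Delta_{\mathcal M}u(p)$. Taking stationary expectations in (10) therefore gives

$$0=\mathbb E\,\mathcal Lu(p_k)+\beta^{-1}\mathbb E\,G(X_k)[z_kz_k^\top-I]+O(\mathbb E\theta_k).$$

By Lemma 7 with $b=1$, followed by (11), the second expectation equals

$$\mathbb E\,G(X_{k+1})[D^1_{k+1}]-\mathbb E\,G(X_k)[D_k^1]+O(\mathbb E\theta_k)=O(\mathbb E\theta_k).$$

Thus $|\rho(g\circ\pi)-\mu(g)|\le C(h+\eta)$. Finally, $|g-g\circ\pi|\le C\mathsf d$. □

For $\mathrm{II}L$ with exact geometry, replace $H$ in $B_k$ by $-Q_k[z_kz_k^\top]$. The $Q_k$ term of (12) is then absent. The same argument with $y_k=n_k$ gives deviation at most $Ch/\sqrt\ell$.

*Proof of Proposition 2.* By symmetry, write $\xi_k=s_kz_k$, where $z_k$ has the given law and is independent of $s_k$ and the past. Given $X_k$, the term $Q_k[z_kz_k^\top-I]$ is centered. Its second moment is at least

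$$\kappa^2(1-1/r)\,\mathbb E|P_kz_k|^4\ge\kappa^2r(r-1).$$

Squaring (12) gives

$$\mathbb E|n_{k+1}|^2\ge a^2\mathbb E|n_k|^2+\beta^{-2}h^2\kappa^2r(r-1)-Ch\big(h^2+\mathbb E|n_k|^2\big).$$

Stationarity proves the claim. □

## B THE SHARP FLOOR

*Proof of Theorem 4.* **Reduction to a matrix recursion.** We may pass to a sequence that realizes the lower limit and satisfies $\mathbb E|n_0|^2=O(h^2)$. The event

$$\mathcal E=\{|\xi_0|\le h^{-1/12},\ |n_0|\le h^{11/12}\}$$

then has probability $1-o(1)$.

On $\mathcal E$ the cutoff is inactive, and $X_1=p_0+w+\nu$. Here $w=\sigma\sqrt h\,v_0-hP_0\nabla U(p_0)$ is tangent and of size $O(h^{5/12})$, while $\nu=an_0+\beta^{-1}hH(p_0)$ is normal and of size $O(h^{11/12})$. Expanding $n$ at $p_0$ gives

$$n_1=an_0+\beta^{-1}hQ_0[v_0v_0^\top-I]+O(h^{5/4}).$$

In particular, $|n_1|=O(h^{5/6})$.

Since $\mathcal M$ is free, $Q_p$ has constant rank. Its pseudoinverse $Q_p^+$ is therefore smooth in $p$, and $Q_p^+Q_p[D]=PDP$. Define the symmetric operator $A_k=\beta h^{-1}Q_k^+n_k$ on $T_{p_k}\mathcal M$. The sequence $(A_k)$ is stationary and bounded in $L^2$, uniformly in $h$.

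On $\mathcal E$ we have $|p_1-p_0|=O(h^{5/12})$ and $|A_1|=O(h^{-1/6})$. Replacing $Q_1^+$ by $Q_0^+$ therefore changes $A_1$ by $O(h^{1/4})$. So does identifying the two tangent spaces by a rotation within $O(h^{5/12})$ of the identity. Thus, as $r\times r$ matrices,

$$A_1=aA_0+v_0v_0^\top-I_r+O(h^{1/4})\quad\text{on }\mathcal E.$$

**Interlacing.** Order eigenvalues increasingly. Interlacing for a rank-one update gives, on $\mathcal E$,

$$\lambda_i(A_1)\le a\lambda_{i+1}(A_0)-1+O(h^{1/4}),\qquad1\le i<r.$$

By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $o(1)$ to expectations. Hence the stationary means $\bar\lambda_i=\mathbb E\lambda_i(A_0)$ satisfy $\bar\lambda_{i+1}-\bar\lambda_i\ge1-o(1)$. Jensen's inequality now gives

$$\mathbb E\|A_0^\circ\|^2=\frac1r\sum_{i<j}\mathbb E(\lambda_j-\lambda_i)^2\ge\frac1r\sum_{i<j}(j-i)^2-o(1)=\frac{r(r^2-1)}{12}-o(1).$$

Since $Q_0Q_0^+$ is an orthogonal projection, $|n_0|\ge\beta^{-1}h|Q_0[A_0]|\ge\beta^{-1}h\kappa\|A_0^\circ\|$. This proves (6).

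**Attainment.** On the Veronese manifold, (8), Example 2 and $\operatorname{tr}\Lambda_k=0$ give $|Q_k[D_k^a]|=\|\Lambda_k\|+O(h)$. As $a\to1$,

$$\|\Lambda_k\|^2\to\sum_{i=0}^{r-1}\Big(\frac{r-1}2-i\Big)^2=\frac{r(r^2-1)}{12}.$$

Apply (13) with $\eta=0$ and $\ell\to\infty$. □

## C CONSTRUCTION OF THE CORRECTED SIGNS

Constants in this appendix depend only on $d$.

### C.1 The defect series

We use formal series in noncommuting letters $e_0,\dots,e_d$. For a word $w$, let $|w|$ be its length. Its *weight* $\mathrm{wt}(w)$ counts the letter $0$ twice and every other letter once. We write $\equiv$ for equality of all coefficients of length at most $m$.

Call $\sum c_we_w$ *convergent* if its majorant $\sum|c_w|s^{|w|}$ converges for some $s>0$. Products, Neumann series and substitutions of series without constant term preserve convergence.

For $\omega\in\{\pm1\}^d$, set $Z_\omega=e_0+\sum_i\omega^ie_i$ and

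$$S_\omega=\exp Z_\omega,\qquad R_\omega=\int_0^1\exp(sZ_\omega)\,ds\ \sum_{i=1}^d\big(\omega^ie_i-\tfrac12e_i^2\big).$$

With $\omega$ uniform and $1\le i\le d$, define

$$A=\mathbb ES_\omega,\quad y_0=A-1,\quad y_i=\mathbb E[\omega^iS_\omega],\quad R_0=\mathbb ER_\omega,\quad R_i=\mathbb E[\omega^iR_\omega].$$

Let $y_w$ denote the product of the $y_i$ along the word $w$.

**Lemma 9.** We have $R_0=\sum_{i=1}^d\sum_wc_{i,w}\,y_wR_i$. Only words of weight at least $3$ occur, and $\sum_i\sum_{\mathrm{wt}(w)=j}|c_{i,w}|\le C^j$.

*Proof.* Factor out the last letter to write $R_0=\sum_{j\ge1}F_je_j$ and $R_i=\sum_{j\ge1}G_{ij}e_j$. These series are convergent, and the matrix $G$ has constant term $I$. Moreover,

$$F_j=\mathbb E\big[(1+\tfrac12Z_\omega+\tfrac16Z_\omega^2+\cdots)(\omega^j-\tfrac12e_j)\big].$$

Its terms of weight $0$ and $2$ are odd in $\omega$ and vanish. Its term of weight $1$ is $\frac12e_j-\frac12e_j=0$. Therefore $R_0=\sum_i(FG^{-1})_iR_i$, where each $(FG^{-1})_i$ is convergent and has weight at least $3$.

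It remains to change generators. We have $y_i=e_i-\phi_i(e)$ for $0\le i\le d$, where $\phi_i$ is convergent and contains only words of length at least $2$. Iterating $e_i=y_i+\phi_i(e)$ expresses each $e_i$ as a series in $y$. Let $\bar\phi$ be the sum of the majorants of the $\phi_i$. By induction on length, these inverse series are majorized by the solution of $\bar e(s)=s+\bar\phi(\bar e(s))$ with $\bar e(0)=0$. This solution is analytic by the implicit function theorem, so the inverse series converge.

Finally, $y_0$ has weight at least $2$. The automorphism $e_i\mapsto y_i$ therefore maps the ideal of weight at least $3$ into itself. It is surjective on the finite-dimensional quotient by this ideal, hence injective there. Its inverse thus preserves the ideal too. The coefficient bound follows from convergence and $|w|\le\mathrm{wt}(w)$. □

### C.2 Realizing the correction with one biased sign

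**Lemma 10.** For $m\ge2$ and $0\le b\le m$, there is a function $\varphi_b$ on $\{0,\dots,N-1\}$ with

$$y_0^b\equiv\sum_g\varphi_b(g)A^g,\qquad|\varphi_b(g)|\le(Cm^2/N)^{b+1}.$$

*Proof.* Let $p$ be a polynomial of degree at most $m$, and take sup norms on $[0,N-1]$. Markov's inequality states that $\|p'\|_\infty\le2m^2\|p\|_\infty/(N-1)$. It bounds the forward difference by $|\Delta^bp(0)|\le(Cm^2/N)^b\|p\|_\infty$. It also shows that $|p|\ge\|p\|_\infty/2$ at no fewer than $(N-1)/(8m^2)$ integers. Hence

$$|\Delta^bp(0)|\le(Cm^2/N)^{b+1}\sum_{g<N}|p(g)|.$$

By Hahn–Banach, $\Delta^bp(0)=\sum_g\varphi_b(g)p(g)$ for some $\varphi_b$ with the stated bound. Apply this identity to $A^g\equiv\sum_{j\le m}\binom gjy_0^j$. □

Write a word of length at most $m$ as $w=0^{b_0}i_10^{b_1}\cdots i_k0^{b_k}$, with all $i_l\ge1$. Define

$$\psi_w=\frac1{(1-\zeta)\zeta^t}\sum_{j+k+g_0+\dots+g_k=t}\zeta^j\prod_{l=0}^k\varphi_{b_l}(g_l)\prod_{l=1}^k\omega^{i_l}_{\,j+g_0+\dots+g_{l-1}+l},$$

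where $j\ge0$ and $0\le g_l<N$. The polynomial used in Section 3.2 has components

$$\psi^i=-\sum_{|w|\le m}c_{i,w}\psi_w.$$

Let $\mathbb E_0$ denote expectation over $t$ and over signs that are all uniform. Define the signed expectation $\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E_0[(1+\langle\psi,\omega_T\rangle)\,\cdot\,]$ and the block defect

$$\mathcal R=\sum_{j=0}^tS_{\omega_1}\cdots S_{\omega_j}R_{\omega_{j+1}}.$$

**Lemma 11.** We have $\widetilde{\mathbb E}\mathcal R\equiv0$. For large $m$, also $\mathbb E_0[\,|\psi|_1^m\mid t\,]\le e^{-m}$ for every $t$.

*Proof.* **Cancellation.** Multiply one sign monomial of $\psi_w$ by $S_{\omega_1}\cdots S_{\omega_t}$ and average over the signs. By independence, the result is $A^{j+g_0}y_{i_1}A^{g_1}\cdots y_{i_k}A^{g_k}$. Summing over $t$ and using Lemma 10 gives

$$\mathbb E_0[\psi_wS_{\omega_1}\cdots S_{\omega_t}]\equiv\sum_{j\ge0}\zeta^jA^jy_w.$$

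These sums converge coefficientwise, since each coefficient of $A^j$ is polynomial in $j$. The factor $\langle\psi,\omega_T\rangle$ averages to zero against all summands of $\mathcal R$ except the last. By Lemma 9,

$$\widetilde{\mathbb E}\mathcal R\equiv\sum_{j\ge0}\zeta^jA^j\Big(R_0-\sum_{i,w}c_{i,w}y_wR_i\Big)=0.$$

**Size.** Fix $t$. A monomial of $\psi_w$ is determined by $(g_1,\dots,g_k)$, so there are at most $N^k$ monomials. Each arises from at most $N$ pairs $(j,g_0)$. Also $\zeta^{j-t}\le\zeta^{-(k+1)N}\le4^{k+1}$. Every coefficient is therefore at most

$$N^2\,4^{k+1}(Cm^2/N)^{k+1+\sum b_l}.$$

Bonami's inequality states that a polynomial of degree $k$ in independent uniform signs satisfies $\|\cdot\|_{L^m}\le(m-1)^{k/2}\|\cdot\|_{L^2}$ (O'Donnell, 2014, Chapter 9). Since distinct monomials are orthonormal,

$$\|\psi_w\|_{L^m}\le Cm^2N\big(Cm^{5/2}N^{-1/2}\big)^{\mathrm{wt}(w)}.$$

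Sum over weights at least $3$, using Lemma 9 and $N=m^{20}$. For large $m$,

$$\big\||\psi|_1\big\|_{L^m}\le Cm^{19/2}N^{-1/2}=Cm^{-1/2}\le e^{-1}.\qquad\square$$

## D STATIONARY ERROR WITHOUT CURVATURE

Define vector fields on $\mathcal M$ by $V_0=-P\nabla U$ and $V_i=\sigma Pf_i$. Since $\Delta_{\mathcal M}=\sum_i(Pf_i)^2$ (Hsu, 2002, Section 3.1), we have $\mathcal L=V_0+\frac12\sum_{i\ge1}V_i^2$. Put $W_0=\tau V_0$ and $W_i=\sqrt\tau\,V_i$.

For one block, let $\omega(s)=\omega_{\lceil s\rceil}$ and solve $\dot x_s=(W_0+\sum_i\omega^i(s)W_i)(x_s)$ on $[0,T]$. For smooth $u$, set $M_j=\max_{|w|=j}\|V_{w_1}\cdots V_{w_j}u\|_\infty$ and

$$\mathcal D=u(x_T)-u(x_0)-\tau\int_0^T\mathcal Lu(x_s)\,ds.$$

**Lemma 12.** For large $m$, $\tau\le1$, $2\le j\le m$ and every $x_0\in\mathcal M$,

$$|\mathbb E\mathcal D|\le4M_{j+1}\big((d+1)N\sqrt\tau\big)^{j+1}+d(M_1+M_2)e^{-m}.$$

*Proof.* By the chain rule,

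$$\mathcal D=\sum_{i=1}^d\int_0^T\big(\omega^i(s)W_iu-\tfrac12W_i^2u\big)(x_s)\,ds.\tag{14}$$

Let $S(s)$ solve $\dot S=SZ_{\omega(s)}$ with $S(0)=1$, and let $S_w(s)$ denote its coefficients. Repeated use of the fundamental theorem of calculus gives Chen's expansion

$$\Big|F(x_s)-\sum_{|w|<l}S_w(s)\,W_wF(x_0)\Big|\le\frac{((d+1)s)^l}{l!}\max_{|w|=l}\|W_wF\|_\infty.$$

Use it in (14), with $l=j$ for $F=W_iu$ and with $l=j-1$ for $F=W_i^2u$. This gives

$$\Big|\mathcal D-\sum_{|w|\le j}\mathcal R_wW_wu(x_0)\Big|\le M_{j+1}\big((d+1)\sqrt\tau\big)^{j+1}\Big(\frac{T^{j+1}}{(j+1)!}+\frac{T^j}{j!}\Big).$$

By Lemma 11, the sum has signed expectation zero, and $\mathbb E_0[1+|\psi|_1\mid t]\le2$. The geometric law satisfies $\mathbb ET^l\le l!\,N^l$. Thus $|\widetilde{\mathbb E}\mathcal D|$ is at most the first term of the claimed bound.

Finally,

$$\widetilde{\mathbb E}\mathcal D-\mathbb E\mathcal D=\mathbb E_0\big[\mathbf 1_{\{|\psi|_1>1\}}\langle\psi,\omega_T\rangle\mathcal D\big].$$

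Only the last unit interval of (14) survives averaging over $\omega_T$. Its contribution to $\mathcal D$ is at most $d(M_1+M_2)$ in absolute value. Lemma 11 gives $\mathbb E_0[|\psi|_1\mathbf 1_{\{|\psi|_1>1\}}]\le e^{-m}$. □

*Proof of Theorem 5.* For small $\delta$, the holding time $\tau$ is within a factor $2$ of $m^{-44}$ in case (a), and of $\delta^\gamma$ in case (b). In both cases, $N\sqrt\tau\to0$ and $\delta/\tau\to0$.

**Normal error.** While the sign $\omega$ is held, the update reads $X_{k+1}=p_k+an_k+w_k+\epsilon_k$, where

$$w_k=h\Big(V_0+\tau^{-1/2}\sum_i\omega^iV_i\Big)(p_k),\qquad|w_k|\le Ch\tau^{-1/2},\qquad|\epsilon_k|\le Ch\delta\tau^{-1/2}.$$

Since $w_k$ is tangent, $\mathsf d(p_k+w_k)\le C|w_k|^2$. The triangle inequality yields

$$|n_{k+1}|\le a|n_k|+Ch\delta/\tau.$$

Thus $\mathcal K_\varrho$ is forward invariant. The block chain is Feller by dominated convergence, so it has an invariant law. Iterating the inequality shows that $\mathsf d\le C\delta/\tau$ under every stationary law.

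**Comparison with the differential equation.** Since $\pi(p_k+an_k)=p_k$, expansion at this point gives

$$p_{k+1}=p_k+w_k+O\big(|n_k||w_k|+|w_k|^2+|\epsilon_k|\big)=p_k+w_k+O(h\delta\tau^{-3/2}).$$

The exact flow over the interval $[k/J,(k+1)/J]$ obeys the same expansion. The map $p_k\mapsto w_k$ is $Ch\tau^{-1/2}$-Lipschitz. Starting from $x_0=p_0$, Gronwall's inequality gives

$$|p_k-x_{k/J}|\le CT\delta\tau^{-1/2}e^{CT\sqrt\tau},\qquad k\le JT.$$

Replacing the integral in $\mathcal D$ by its Riemann sum costs $O(Th\sqrt\tau)$. Hence

$$u(p_{JT})-u(p_0)-h\sum_{k<JT}\mathcal Lu(p_k)=\mathcal D+O\big(T\delta\tau^{-1/2}e^{CT\sqrt\tau}\big).$$

Choose $u$ with $\mathcal Lu=g-\mu(g)$, and average under $\nu$. The endpoint terms cancel, and $\mathbb E[Te^{CT\sqrt\tau}]\le CN$. Dividing by $N\tau$ and using (7), we obtain

$$|\rho(g\circ\pi)-\mu(g)|\le C\delta\tau^{-3/2}+\tau^{-1}\sup_{x_0}|\mathbb E\mathcal D|.\tag{15}$$

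**Choice of order.** In case (a), $u$ is analytic, because it solves an elliptic equation with analytic data (Morrey & Nirenberg, 1957). Extend $u$ and the $V_i$ holomorphically in finitely many charts. Apply Cauchy's estimate $j$ times, each time shrinking the neighborhood by an amount of order $1/j$. This gives $M_j\le(Cj)^j$. Since $N\sqrt\tau\le m^{-2}$, Lemma 12 with $j=m$ gives $|\mathbb E\mathcal D|\le Ce^{-m}\le C\delta$.

In case (b), fix $j\ge2$ with $\gamma(j+1)>2$. Lemma 12 again gives $|\mathbb E\mathcal D|\le C\delta$.

In both cases, (15) and $|g-g\circ\pi|\le C\mathsf d$ complete the proof. □

The argument also covers the line problems of Section 3.3. There the chain and the differential equation preserve the interval $|x_1|\le\sigma\tau^{-1/2}$, and $u=-x_1^2/(2\lambda)$. On this interval, $M_j\le C^j/\tau$, and both $u$ and $\mathcal Lu$ are $C\tau^{-1/2}$-Lipschitz. The bias bound grows by at most a factor $1/\tau$, so it remains $o(\sqrt h)$ in case (a) with $\delta=h$.

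## E THE LOGARITHMIC LOWER BOUND

*Proof of Theorem 6.* **Accuracy on the line forces amplitude.** Let $\gamma_j=\mathbb E[\xi_0^1\xi_j^1]$, where $\xi^1$ is the first coordinate, and put $G(z)=\gamma_0+2\sum_{j\ge1}\gamma_jz^j$. The sequence $(\gamma_j)$ is positive definite, so $\operatorname{Re}G\ge0$ on the unit disc by Herglotz's theorem.

With $b=1-\lambda h$, the stationary solution on the line has first coordinate $\sqrt{2h}\sum_{j\ge0}b^j\xi^1_{-1-j}$. Its second moment is $2hG(b)/(1-b^2)$, while the target value is $1/\lambda$. The hypothesis therefore gives $|G-1|\le3\sqrt h$ on the interval $\mathcal I=[1-2h,1-h]$.

The holomorphic function $B=(1-G)/(1+G)$ satisfies $|B|\le1$ on the disc and $|B|\le3\sqrt h$ on $\mathcal I$. Consider the Green potential

$$\Gamma(z)=\frac1h\int_{\mathcal I}\log\Big|\frac{1-sz}{z-s}\Big|\,ds.$$

It is continuous on the closed disc, harmonic off $\mathcal I$, and zero on the unit circle. Also $\Gamma(0)\ge h$. For $s,z\in\mathcal I$ we have $1-sz\le4h$, so $\Gamma\le1+\log8<4$ on $\mathcal I$.

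The maximum principle gives $\log|B|\le\frac14\Gamma\log(3\sqrt h)$. At the origin,

$$1-2\gamma_0\le B(0)\le(3\sqrt h)^{h/4}.$$

Thus, for small $h$,

$$\varsigma^2:=\mathbb E|\xi_0|^2\ge\gamma_0\ge c\,h\log(1/h).\tag{16}$$

**Amplitude forces deviation on the circle.** By the Paley–Zygmund inequality, $|\xi_0|^2\ge\varsigma^2/2$ with probability at least $1/(4K)$. Hence, for one coordinate $j$, the event

$$\{|\xi_0|^2\ge\varsigma^2/2,\ |\xi_0^j|\ge|\xi_0|/\sqrt2\}$$

has probability at least $1/(8K)$.

Take the circle problem with $i\ne j$, and choose $\Lambda$ so large that $\mu(g)\le1/(3200K)$. For small $h$, Markov's inequality gives $\mathbb P(|X_0-f_i|>1/10)\le1/(16K)$. When $|X_0-f_i|\le1/10$, a unit tangent at $p_0$ lies within $1/5$ of $f_j$. So, with probability at least $1/(16K)$, we have both $\mathsf d(X_0)\le1$ and $|P_0\xi_0|^2\ge\varsigma^2/8$. On this event, (16) shows that the tangent step $w_0=P_0(\sqrt{2h}\,\xi_0-h\nabla U)$ satisfies

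$$|w_0|^2\ge h\varsigma^2/8-h^2\Lambda^2\ge c\,h^2\log(1/h).$$

Write $e_k=|X_k|-1$. The update gives $(1+e_{k+1})^2=(1+ae_k)^2+|w_k|^2$. Hence $e_{k+1}\ge ae_k$ always, and stationarity forces $e_k\ge0$. When $e_0\le1$, the same identity gives

$$e_1-ae_0\ge\sqrt{4+|w_0|^2}-2\ge\tfrac15\min(|w_0|^2,1).$$

The mean of $e_0$ is finite because $\rho(g)$ is. Taking expectations,

$$h\,\rho(\mathsf d)=\mathbb E[e_1-ae_0]\ge c\,h^2\log(1/h).\qquad\square$$
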